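# Transcendental Regularization Without Spurious Optima: An Integer Law for the Mixture Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a finite mixture can have poor local maxima however many components are fitted. Transcendental regularization (Fokoué, 2026) penalizes it, at level $\lambda$, by a logarithmic barrier on the Hellinger distances between components and a second barrier, of relative strength $w$, on the weights. We show that these barriers can remove every poor stationary point. For the standard one-parameter families, suppose that $w$ is a positive integer and that the number $K$ of components exceeds a threshold independent of $\lambda$. Then every stationary point is within $\lambda wK$ of the largest average log-likelihood of any mixing distribution. This holds for every sample in a given range, with no model for the data.

Both conditions are necessary. For Gaussian location mixtures and non-integer $w$, one sample of thirteen points has poor local maxima for every $K$ and all small $\lambda$. For integer $w$ we determine the threshold on $K$ up to a constant factor. Above it, penalized EM produces a certificate of near-global optimality in polynomially many iterations from every initialization.

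## 1. Introduction

Mixtures are usually fitted by the EM algorithm (Dempster et al., 1977), and the answer depends on where the algorithm starts. A common remedy is to fit more components than necessary. This does not remove the traps, because the extra components can settle on top of existing ones while part of the sample remains unexplained.

Fokoué (2026) proposed a penalized likelihood, optimized by the Transcendental Algorithm for Mixtures of Distributions (TAMD), in which components can neither merge nor vanish. That paper addresses convergence to a stationary point and lists suboptimal local maxima as a remaining limitation. The limitation appears unavoidable. The penalty level must tend to zero, and a small penalty would be expected to displace a local maximum only slightly.

We show that it is avoidable, and that the outcome depends on whether the ratio $w$ of the two barriers is an integer. We prove four results.

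1. **Global optimality.** For integer $w$ and $K\ge K_0$, every stationary point is within $\lambda wK$ of the nonparametric maximum likelihood. The threshold $K_0$ does not depend on $\lambda$, so an arbitrarily small penalty suffices (Theorem 1).
2. **The number of components.** For Gaussian location mixtures with data in $[-R,R]$, the threshold has exact order $wR^3$. Widening the barrier by a factor $h\le R$ changes this to $wR^3/h$ (Theorem 2).
3. **Necessity of integrality.** For non-integer $w$, no number of components suffices (Theorem 3).
4. **Global convergence.** In the Gaussian case, penalized EM with the usual stopping rule halts after polynomially many iterations, from every start, at a point with the same guarantee (Theorem 4).

Section 2 reviews earlier work, and Section 3 defines the objective. Section 4 states the general theorem, Section 5 treats Gaussian mixtures, and Section 6 discusses scope. All proofs are in the Appendix. They use none of the theorems of Fokoué (2026).

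## 2. Related Work

### 2.1 Likelihood landscapes and EM

Jin et al. (2016) found poor local maxima of the population likelihood when the weights are fixed. Zhou et al. (2025) proved global convergence of randomly initialized, over-parameterized gradient EM for well-separated mixtures.

The closest result is that of Balanov and Bendory (2026). For a correctly specified univariate Gaussian mixture with free weights, they show that the population likelihood has no suboptimal local maximum and that population EM converges globally. They also show that suboptimal saddles remain and that escape from them can take exponentially long. These saddles can become empirical local maxima unless the sample is exponentially large in the squared separation.

### 2.2 Penalized and Bayesian approaches

Repulsive priors go back to Petralia et al. (2012). Hellinger repulsion appears in Fúquene et al. (2019) and Hayashida and Sugasawa (2026). That literature concerns redundant components, model selection and posterior consistency, rather than the quality of local modes.

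### 2.3 Nonparametric maximum likelihood

Lindsay (1983) characterized the nonparametric maximum likelihood estimator (NPMLE) by its gradient function, which supplies our certificate. Polyanskiy and Wu (2020) used the complex growth of this function to show that the Gaussian NPMLE has $O(R^2)$ atoms. Our Lemma 3 follows their idea.

The NPMLE can be approximated by convex programming on a grid (Koenker and Mizera, 2014; Polyanskiy and Sellke, 2025). Guarantees for gradient descent on moving atoms use a well-spread initialization (Chizat, 2022; Yan et al., 2024). Wang et al. (2026) show that initialization by resampling can fail in the plane, however many atoms are drawn.

### 2.4 Electrostatics

Our proof starts from a classical fact: the equilibrium equations of charges with logarithmic interaction say that an associated rational function has no residues. This belongs to the Heine–Stieltjes theory (Szegő, 1975, §§6.7–6.8). With integer charges it is a basic tool of the Bethe ansatz (Mukhin and Varchenko, 2004). The positivity that we draw from it is related to Hermite–Fejér interpolation (Szegő, 1975, Ch. XIV).

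**Summary.** The global guarantees for EM and particle descent cited above restrict the data or the initialization. Ours cover all stationary points, including saddles, of an empirical objective on arbitrary bounded data.

## 3. Definition of the Objective

### 3.1 Model and notation

Let $f(x;\eta)$ be a family of densities indexed by $\eta\in\Theta=[a,b]$, and put $L=b-a$. The observations $X_1,\dots,X_n$ are fixed. For a probability measure $G$ on $\Theta$, let
$$p_G(x)=\int f(x;\eta)\,dG(\eta),\qquad \ell_n(G)=\frac1n\sum_i\log p_G(X_i).$$
A parameter $\theta=(\pi,\eta_{1:K})$ has positive weights and distinct atoms in $\Theta$. We identify it with $\sum_k\pi_k\delta_{\eta_k}$ and define
$$\operatorname{gap}(\theta)=\sup_G\ell_n(G)-\ell_n(\theta).$$
The supremum runs over all mixing distributions on $\Theta$.

### 3.2 Penalty and objective

Let $\mathsf A(\eta,\eta')=\int\sqrt{f(x;\eta)f(x;\eta')}\,d\mu(x)$ be the Hellinger affinity, and put $q=1-\mathsf A$. The TAMD objective is
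$$\mathcal J_n=\ell_n-\lambda\mathcal R_T,\qquad \mathcal R_T(\theta)=-\sum_{j<k}\log q(\eta_j,\eta_k)-w\sum_k\log\pi_k+\lambda_{\rm sc}\sum_k\varphi(\eta_k),$$
where $\lambda,w>0$, $\lambda_{\rm sc}\ge0$, and $\varphi$ is an optional regularizer. Fokoué writes $\lambda_n$ and $\lambda_{\rm wt}$ for our $\lambda$ and $w$.

A point is *stationary* if $\mathcal J_n$ has nonpositive derivative in every feasible direction. Atoms may lie at the endpoints of $\Theta$. Define
$$D(z)=\frac1n\sum_i\frac{f(X_i;z)}{p_\theta(X_i)},\qquad W(z)=1+\lambda wK-D(z).$$
We call $\theta$ *certified* if $W>0$ on all of $\Theta$. Jensen's inequality gives
$$\ell_n(G)-\ell_n(\theta)\le\log\int D\,dG, \tag{1}$$
so a certified point has $\operatorname{gap}(\theta)<\lambda wK$.

### 3.3 Algorithmic scheme

Label the atoms in increasing order. One step $\theta\mapsto\theta^+$ has three parts.

1. **Responsibilities.** Set $r_{ik}=\pi_kf(X_i;\eta_k)/p_\theta(X_i)$ and $N_k=n^{-1}\sum_ir_{ik}$.
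2. **Weights.** Set $\pi_k^+=(N_k+\lambda w)/(1+\lambda wK)$.
3. **Components.** Let $\eta^+$ maximize $n^{-1}\sum_{i,k}r_{ik}\log f(X_i;\eta_k)-\lambda\mathcal R_T(\pi^+,\eta)$ over $a\le\eta_1<\dots<\eta_K\le b$.

This is the exact EM step for $\mathcal J_n$. It differs from the updates printed in Fokoué (2026), and it enters only in Theorem 4.

**Assumption 1.** The observations lie in a compact set $\mathcal X_0$, and there is a convex open set $\Omega\subset\mathbb C$ containing $\Theta$ with the following properties.

(i) *Analyticity.* The function $f$ is positive on $\mathcal X_0\times\Theta$ and extends continuously to $\mathcal X_0\times\Omega$. The functions $f(x;\cdot)$ and $\varphi$ are holomorphic on $\Omega$. Moreover $q(z,\eta)=(z-\eta)^2\sigma(z,\eta)$, with $\sigma$ holomorphic on $\Omega^2$ and positive on $\Theta^2$.

(ii) *Log-concave separation.* For distinct $z,\eta\in\Theta$, we have $(z-\eta)\,\partial_z\log q(z,\eta)>0$ and $\partial_z^2\log q(z,\eta)<0$.

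(iii) *Data range.* Either $\mathcal X_0$ is finite, or $\int f(x;\cdot)\,d\nu(x)$ is nonconstant for every probability measure $\nu$ on $\mathcal X_0$.

The following families satisfy the assumption on compact intervals inside their parameter spaces. Here $t=\eta-\eta'$.

| Family | $\mathsf A$ | $q/q'$ |
|---|---|---|
| $\mathcal N(\eta,1)$; Poisson with mean $\eta^2/4$ | $e^{-t^2/8}$ | $4(e^{t^2/8}-1)/t$ |
| Binomial$(m,\sin^2\eta)$ | $\cos^m t$ | $m^{-1}\tan(t/2)\sum_{j=0}^{m-1}(\cos t)^{-j}$ |
| Gamma with shape $\alpha$ and scale $e^{2\eta}$; $\mathcal N(0,e^{2\eta})$, with $\alpha=\frac12$; negative binomial with size $\alpha$ and mean $\alpha\sinh^2\eta$ | $(\cosh t)^{-\alpha}$ | $(\cosh^\alpha t-1)/(\alpha\tanh t)$ |

Condition (ii) says that the last column is positive, with positive derivative, for $t>0$. In the last row this holds because the numerator is strictly convex, the denominator is concave, and both vanish at zero. For (iii), compact sets of counts are finite. In the continuous families, $\int f(x;\eta)\,d\nu(x)$ is positive and analytic on $\mathbb R$, and it tends to zero as $\eta\to\infty$.

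## 4. Main Theoretical Result

**Theorem 1 (Every stationary point is nearly global).** *Let Assumption 1 hold and let $w$ be a positive integer. There is a $K_0$, depending only on the family, $\Theta$, $\mathcal X_0$, $w$ and $\lambda_{\rm sc}\varphi$, with the following property. For every $K\ge K_0$, every sample in $\mathcal X_0$ of any size, and every $\lambda>0$, every stationary point $\theta$ of $\mathcal J_n$ is certified. In particular,*
$$\ell_n(\theta)>\sup_G\ell_n(G)-\lambda wK.$$

The stationarity equations involve $D$ only at the $K$ atoms, yet they bound $D$ on the whole interval. With $K$ fixed and $\lambda\downarrow0$, every weak limit of stationary points is therefore an NPMLE.

A simplified case shows the mechanism. Take $q(z,\eta)=(z-\eta)^2$, $w=1$ and $\lambda_{\rm sc}=0$, and suppose that $W$ is a polynomial of degree less than $2K$. At an interior stationary point, the equations for the atoms say that $W(z)/\prod_k(z-\eta_k)^2$ has no residues. The equations for the weights say that $W(\eta_k)>0$. Hence
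$$\frac{W(z)}{\prod_k(z-\eta_k)^2}=\sum_k\frac{c_k}{(z-\eta_k)^2}\quad\text{with all }c_k>0,$$
and $W$ is positive on the real line. In this case $e^{-\mathcal R_T}$ is the determinant of the moment matrix of $\theta$ (Lindsay, 1989).

The proof applies this idea to $W^w$ and the true Hellinger barrier. The identity then acquires a remainder, which we show is too small to change the sign.

## 5. Gaussian Specialization

Let $f(\cdot;\eta)$ be the $\mathcal N(\eta,1)$ density. Let $\Theta=[-R,R]$ contain the data, with $R\ge1$, and take $\lambda_{\rm sc}=0$. We allow a width $1\le h\le R$ in the barrier:
$$q(\eta,\eta')=q(\eta-\eta'),\qquad q(t)=1-e^{-t^2/(8h^2)}. \tag{2}$$
The TAMD barrier is the case $h=1$. Throughout this section and its proofs, $C$ and $c$ denote positive absolute constants.

Moving mixing mass into $\Theta$ can only increase the likelihood. The gap is therefore measured against all mixing distributions on $\mathbb R$, and hence against all finite Gaussian mixtures with variances at least one.

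### 5.1 The number of components

**Theorem 2 (Sharp threshold).**

*(a) If $w$ is a positive integer and $K\ge CwR^3/h$, then every stationary point is certified, for every sample and every $\lambda>0$. The same holds for Poisson components with mean $\eta^2/4$, where $\Theta=[0,R]$, $\max_iX_i\le R^2/4$, and the barrier is (2).*

*(b) If $R\ge C$, $w>0$ and $K\le cwR^3/h$, then there are a sample and a number $\gamma>0$ such that, for all sufficiently small $\lambda$, $\mathcal J_n$ has a local maximum with gap at least $\gamma$.*

Take $w=1$. For sub-Gaussian data, $O_P((\log n)^{3/2})$ components suffice when $h=1$, and $O_P(\log n)$ suffice when $h=R$. The latter is the order of the Polyanskiy–Wu bound on the number of atoms of the NPMLE itself.

### 5.2 The integer law

**Theorem 3 (Non-integer barriers fail).** *Let $R\ge3$, and let the sample consist of twelve points at $-1/4$ and one point at $3$. Suppose that $w>0$ is not an integer. Then for every $K\ge1$ and all sufficiently small $\lambda$, $\mathcal J_n$ has a local maximum with gap greater than $1/10$.*

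**Corollary.** *Fix $R\ge3$, $h\in[1,R]$ and $w>0$. The following are equivalent.*

1. *$w$ is an integer.*
2. *There is a $K$ such that, for every sample, the supremum of the gap over stationary points tends to zero with $\lambda$.*
3. *The same holds with local maxima in place of stationary points.*

Informally, a cluster of data can hold $m$ nearly coincident components whenever $m<w+1$. A component of small weight is repelled from that cluster with strength $m$ and attracted to it with strength $w$. If some integer satisfies $w<m<w+1$, the cluster becomes a wall that spare components cannot cross. No such integer exists exactly when $w$ is an integer.

### 5.3 Global convergence

For Gaussian components, step 3 of the algorithm is a strictly concave maximization in $K$ variables with a unique solution.

**Theorem 4 (Convergence from every initialization).** *Let $w$ be a positive integer, $K\ge CwR^3/h$, and $0<\lambda\le1/(wK)$. If one step satisfies*
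$$\mathcal J_n(\theta^+)-\mathcal J_n(\theta)\le\frac{\lambda^4}{288R^4}, \tag{3}$$
*then $\theta^+$ is certified. For every sample and every initialization, all but at most $CKR^4\lambda^{-4}$ steps satisfy (3).*

The bound does not depend on how close the initial atoms are or how small the initial weights are. Choosing $\lambda=\varepsilon/(wK)$ gives a gap below $\varepsilon$ in $O(w^4K^5R^4\varepsilon^{-4})$ steps, with $K$ independent of $\varepsilon$.

## 6. Discussion

### 6.1 Practical recommendations

The results suggest taking $w=1$, a wide barrier, and $\lambda=1/(nK)$. Above the threshold, every stationary point then has likelihood at least $e^{-1}$ times that of the NPMLE. So does the output of the stopping rule (3).

Statistical guarantees for approximate NPMLEs apply to all these points. For example, suppose the data come from a unit-variance Gaussian location mixture with sub-Gaussian mixing distribution. Any fitted mixture of this family whose likelihood is at least $e^{-1}$ times that of the truth has Hellinger error $O_P(n^{-1/2}\log n)$ (Zhang, 2009, Theorem 1).

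### 6.2 Limitations

**The mixing parameter is one-dimensional.** The statement about all stationary points is false in the plane. Fit $\mathcal N(\eta,I_2)$ components with means in $[-2,2]^2$ to the two observations $(0,\pm2)$, and maximize $\mathcal J_n$ over means on the first axis. The result is stationary by symmetry, and its gap is at least $2-\log2$. We do not settle the corresponding question for local maxima, or the case of jointly unknown means and variances.

**The negative results concern small penalties.** In Theorem 3, the range of $\lambda$ depends on $K$ and $w$.

**The iteration bound is conservative.** We do not claim that penalized EM is faster than convex programming on a grid, and we report no simulations.

## 7. Conclusion

An arbitrarily weak transcendental penalty can make every stationary point of a one-parameter mixture likelihood nearly global. For Gaussian location mixtures, this happens exactly when the weight barrier is an integer multiple of the separation barrier and the number of components exceeds a threshold of order $wR^3/h$.

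## Appendix A. Technical Proofs

### A.1 Preliminary lemmas

Put $F_k=-\partial\mathcal R_T/\partial\eta_k$, and define the residuals
$$u_k=\pi_kW(\eta_k)-\lambda w,\qquad v_k=\frac{\partial\mathcal J_n}{\partial\eta_k}=-\pi_kW'(\eta_k)+\lambda F_k.$$
The derivatives $\partial\mathcal J_n/\partial\pi_k=D(\eta_k)+\lambda w/\pi_k$ have $\pi$-average $1+\lambda wK$. Hence $\theta$ is stationary if and only if $u_k=0$ and $v_k(x-\eta_k)\le0$ for all $k$ and all $x\in\Theta$.

When $W(\eta_k)>0$, set
$$e_k:=w\frac{W'(\eta_k)}{W(\eta_k)}-F_k=-\frac{v_k}{\lambda}-\frac{\pi_kW'(\eta_k)\,u_k}{\lambda(\lambda w+u_k)}. \tag{4}$$
Call $\theta$ *balanced* if
$$W(\eta_k)>0\quad\text{and}\quad e_k(x-\eta_k)\ge-\tfrac12\qquad\text{for all }k\text{ and all }x\in\Theta.$$
By (4), every stationary point is balanced. Finally, define
$$Q(z)=\prod_kq(z,\eta_k),\qquad \omega(z)=\sqrt{\sigma(z,z)}\,e^{\lambda_{\rm sc}\varphi(z)},\qquad \Phi=\frac{W^w\omega}{Q}.$$

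**Lemma 1 (Residue bound).** *Let $w$ be a positive integer. Let $\mathcal S\subset\Omega$ be a closed rectangle containing $\Theta$, whose boundary $\Gamma$ is at distance at least $r>0$ from $\Theta$. Assume that $\sigma(z,z)$ and $\sigma(z,\eta)$ do not vanish for $z\in\mathcal S$ and $\eta\in\Theta$.*

*If $\theta$ is balanced but not certified, then for all $z\in\mathcal S$ with $\operatorname{dist}(z,\Gamma)\ge r$,*
$$|\Phi(z)|\le\frac{|\Gamma|}{2\pi r}\Big(1+3\max\{1,L/\delta(z)\}^2\Big)\max_\Gamma|\Phi|,$$
*where $\delta(z)=\min_k|z-\eta_k|$ and $|\Gamma|$ is the length of $\Gamma$.*

*Proof.* Because $w$ is an integer, $\Phi$ is meromorphic near $\mathcal S$. Its only poles there are double poles at the atoms. Near $\eta_k$,
$$(z-\eta_k)^2\Phi(z)=\frac{W(z)^w\,\omega(z)}{\sigma(z,\eta_k)\prod_{j\ne k}q(z,\eta_j)}.$$
Its value $c_k$ at $\eta_k$ is positive. By symmetry of $\sigma$, the logarithmic derivatives of $\sqrt{\sigma(z,z)}$ and $\sigma(z,\eta_k)$ agree at $\eta_k$. The logarithmic derivative of the displayed function at $\eta_k$ is therefore $e_k$. Thus $\Phi=\Phi_0+E$, where $E$ is holomorphic near $\mathcal S$ and
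$$\Phi_0(z)=\sum_kc_k\frac{1+e_k(z-\eta_k)}{(z-\eta_k)^2}.$$

For $z$ inside $\Gamma$, the integral of $\Phi_0(\zeta)/(\zeta-z)$ over $\Gamma$ vanishes, as one sees by expanding the contour to infinity. Cauchy's formula for $E$ then gives
$$|E(z)|\le B:=\frac{|\Gamma|}{2\pi r}\max_\Gamma|\Phi|\qquad\text{when }\operatorname{dist}(z,\Gamma)\ge r.$$

Let $T=\sum_kc_k(1+|e_k|L)$. For $y\ge-\frac12$ we have $1+y\ge(1+|y|)/3$. Balance therefore implies that $\Phi_0(x)\ge T/(3L^2)$ at every $x\in\Theta$ other than the atoms.

Since $W$ is positive at the atoms but not on all of $\Theta$, it vanishes at some such $x$. There $\Phi_0(x)=-E(x)$, so $T\le3L^2B$. The lemma now follows from
$$|\Phi(z)|\le B+\frac{T}{\min\{L,\delta(z)\}^2}.\qquad∎$$

Write $\mathcal S_\rho=\{x+iy: a-\rho\le x\le b+\rho,\ |y|\le\rho\}$.

**Lemma 2 (The separation decreases inward).** *Under Assumption 1 there are $\rho,\gamma>0$ and $r\in(0,\rho/2]$ with the following properties. The rectangle $\mathcal S_{2\rho}$ satisfies the hypotheses of Lemma 1. For each $\zeta\in\partial\mathcal S_{2\rho}$, there is a closed disc of radius $r$ centered on $\partial\mathcal S_\rho$ on which*
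$$|q(z,\eta)|\le e^{-\gamma}|q(\zeta,\eta)|\qquad\text{for all }\eta\in\Theta.$$

*Proof.* The nonvanishing of $\sigma$ holds for small $\rho$ by continuity. Put
$$\Lambda=\partial_z\log q=\frac2{z-\eta}+\partial_z\log\sigma.$$
For $z=x+iy$,
$$\frac1y\,\partial_y\log|q|=\frac2{|z-\eta|^2}-\frac{\operatorname{Im}\partial_z\log\sigma}{y}.$$
The right side extends continuously to $y=0$, with values in $(-\infty,\infty]$. On $\Theta^2$ it equals $-\partial_x^2\log q>0$ off the diagonal and $+\infty$ on it. For small $\rho$, it is thus bounded below by a positive constant on $\mathcal S_{2\rho}\times\Theta$.

Likewise, $(z-\eta)\Lambda$ is continuous, and it is positive on $\Theta^2$. For small $\rho$, its modulus is bounded below on $\mathcal S_{2\rho}\times\Theta$ and its argument lies in $[-\pi/12,\pi/12]$. If $x\ge b+\rho$ and $|y|\le\rho$, then $|\arg(z-\eta)|\le\pi/4$. In that region $\partial_x\log|q|=\operatorname{Re}\Lambda\ge|\Lambda|/2$ is bounded below by a positive constant. The symmetric statement holds for $x\le a-\rho$.

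Starting at $\zeta$, move vertically until $|y|\le\rho$, and then horizontally until $a-\rho\le x\le b+\rho$. This path has length at least $\rho$ and ends on $\partial\mathcal S_\rho$. Along it, $\log|q(\cdot,\eta)|$ falls by at least a constant $2\gamma>0$, independent of $\zeta$ and $\eta$. Uniform continuity near $\partial\mathcal S_\rho\times\Theta$ supplies $r$. ∎

The last two lemmas concern the setting of Theorem 2(a). Put $\tau=\sqrt8\,h$, and let $\Gamma$ be the boundary of the rectangle
$$|\operatorname{Re}z|\le R+4\tau,\qquad|\operatorname{Im}z|\le\tau.$$
This rectangle lies in $|z|\le13R$. The nonzero zeros of the function $q(t)$ in (2) have $|\operatorname{Im}t|\ge\sqrt\pi\,\tau$. Hence Lemma 1 applies with $r=\tau$, and $\omega$ is constant.

Given $\zeta\in\Gamma$, let $x^*$ be the point of $[-R,R]$ nearest to $\operatorname{Re}\zeta$, and set
$$I_1=[-R-\tau,R+\tau],\qquad I_2=[x^*-3\tau,x^*+3\tau].$$
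Let $\kappa$ be the equal mixture of the uniform distributions on $I_1$ and $I_2$. Both intervals are at distance at least $\tau$ from $\Gamma$.

**Lemma 3 (Growth of the gradient function).** *For every $\theta$, every $\lambda>0$ and every $\zeta\in\Gamma$,*
$$\int\log|W|\,d\kappa\ge\log|W(\zeta)|-CR^2.$$

*Proof.* As a function of $z$, the density $f(x;z)$ is proportional to $e^{-(z-x)^2/2}$ with $|x|\le R$, or to $e^{-z^2/4}z^{2x}$ with $x\le R^2/4$. In both cases,
$$f(X_i;4R)\le\tfrac12f(X_i;R),\qquad |f(X_i;z)|\le e^{CR^2}f(X_i;R)\quad\text{for }|z|\le38R.$$
The function $D$ is a positive combination of these densities, so it satisfies the same inequalities.

Choose $x_1\in\{R,4R\}$ to maximize $|W(x_1)|$, and call the maximum $M$. Since $W(4R)-W(R)\ge D(R)/2$, we have $D(R)\le4M$ and $1+\lambda wK\le5M$. Consequently $|W(z)|\le e^{CR^2}M$ for $|z-x_1|\le34R$.

Map this disc affinely onto the unit disc, and normalize $W$ to have maximum modulus one there. Its modulus at the center is at least $e^{-CR^2}$. By Jensen's formula, it has $N\le CR^2$ zeros in the disc of radius $3/4$.

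Divide by the Blaschke product of these zeros. The quotient still has modulus at most one, and at least $e^{-CR^2}$ at the center. It has no zeros in the disc of radius $3/4$. By Harnack's inequality, its log-modulus lies in $[-CR^2,0]$ on the disc of radius $1/2$. On that disc the Blaschke denominators have modulus between $5/8$ and $11/8$. In the original coordinate we obtain
$$\log|W(z)|=\sum_{j=1}^N\log|z-z_j|+H(z)\qquad\text{for }|z|\le13R,$$
where $H$ has oscillation at most $CR^2$.

For $I\in\{I_1,I_2\}$ and $x\in I$, we have $|\zeta-x|\le3|I|$. Hence
$$\log|\zeta-z_j|-\log|x-z_j|\le\log\Big(1+\frac{3|I|}{|x-\operatorname{Re}z_j|}\Big).$$
The average of the right side over $I$ is at most $2\int_0^{1/2}\log(1+3/t)\,dt\le C$. Summing over $j$ proves the lemma. ∎

**Lemma 4 (Gain from the barrier).** *For every $\theta$ and every $\zeta\in\Gamma$,*
$$\int\log|Q|\,d\kappa\le\log|Q(\zeta)|-\frac{Kh}{8R}.$$

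*Proof.* We treat one atom $\eta$ at a time. For real $t$, $-\log q(t)\ge e^{-t^2/\tau^2}$. The contribution of $I_1$ to $-\int\log q(x-\eta)\,d\kappa(x)$ is therefore at least
$$\frac{\tau}{2e(R+\tau)}\ge\frac h{8R}.$$
Put $\xi=|x^*-\eta|/\tau$. The contribution of $I_2$ is at least
$$V(\xi)=\frac1{12}\int_{-3}^3e^{-(t-\xi)^2}dt.$$
It remains to prove that $-\log|q(\zeta-\eta)|\le V(\xi)$.

Write $(\zeta-\eta)/\tau=x+iy$ and $s=e^{y^2-x^2}$. Then $|x|\ge\xi$, $|y|\le1$, and
$$|q(\zeta-\eta)|^2=1+s\,(s-2\cos2xy).$$

Suppose first that $|x|\le3\pi/4$. Then $\zeta$ lies on a horizontal side, so $|y|=1$. For $|x|\le\pi/4$ we have $2\cos2x\le2e^{-2x^2}<s$. For the remaining $x$ we have $\cos2x\le0$. Thus $|q(\zeta-\eta)|\ge1$, which suffices.

Suppose next that $|x|>3\pi/4$. Then $s<0.011$, and
$$-\log|q(\zeta-\eta)|\le2s\le\min\{0.022,\ 2e^{1-\xi^2}\}.$$
For $\xi\le3$, integration over $[\xi-1,\xi]$ gives $V(\xi)\ge1/(12e)>0.03$. For $\xi\ge3$, integration over $[2,3]$ gives
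$$V(\xi)\ge\tfrac1{12}e^{-(\xi-2)^2}\ge\tfrac1{12}e^{8-\xi^2}\ge2e^{1-\xi^2}.\qquad∎$$

### A.2 Proof of Theorem 1

Take $\rho,r,\gamma$ from Lemma 2, and let $\Gamma=\partial\mathcal S_{2\rho}$. We first show that
$$\max_\Gamma|W|\le C_1\max_{\mathcal D}|W| \tag{5}$$
for every closed disc $\mathcal D$ of radius $r$ centered on $\partial\mathcal S_\rho$. The constant $C_1$ is independent of the sample, $\theta$, $K$ and $\lambda$.

If $\mathcal X_0$ is finite, then $W$ lies in a fixed finite-dimensional space of holomorphic functions. By homogeneity it suffices to consider the unit sphere of that space. Otherwise, $W$ is a positive multiple of a function
$$t-(1-t)\int f(x;\cdot)\,d\nu(x),$$
where $t\in[0,1]$ and $\nu$ is a probability measure on $\mathcal X_0$. These functions form a compact subset of $C(\mathcal S_{2\rho})$, and none is zero, by Assumption 1(iii).

In either case we have a compact family of nonzero holomorphic functions. The maximum modulus on $\mathcal D$ is positive and jointly continuous in the function and the center. This proves (5).

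Now suppose that $\theta$ is stationary but not certified. Choose $\zeta$ maximizing $|\Phi|$ on $\Gamma$. In the disc given by Lemma 2, choose $z$ maximizing $|W|$. Since $|\omega|$ is bounded above and away from zero,
$$|\Phi(z)|\ge c_1C_1^{-w}e^{\gamma K}\max_\Gamma|\Phi|$$
for a fixed $c_1>0$. The point $z$ is at distance at least $r$ from both $\Theta$ and $\Gamma$. Lemma 1 therefore bounds $|\Phi(z)|/\max_\Gamma|\Phi|$ by a fixed constant. For large $K$ this is a contradiction. ∎

### A.3 Proof of Theorem 2

**Part (a).** We prove the stronger statement that *every balanced point is certified*.

Suppose that $\theta$ is balanced but not certified, and choose $\zeta$ maximizing $|\Phi|$ on $\Gamma$. Lemmas 3 and 4 give
$$\int\log|\Phi|\,d\kappa\ge\log|\Phi(\zeta)|+\frac{Kh}{8R}-CwR^2.$$
The density of $\kappa$ is at most $1/2$, so $\kappa\{\delta<t\}\le Kt$. Hence
$$\int\log^+(L/\delta)\,d\kappa\le\int_0^\infty\min\{1,KLe^{-t}\}\,dt=1+\log(KL).$$
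Taking logarithms in Lemma 1 and integrating gives
$$\int\log|\Phi|\,d\kappa\le\log|\Phi(\zeta)|+C\log(2KR).$$
Thus $y=Kh/R$ satisfies $y\le CwR^2+C\log(2yR^2)$. This forces $y\le C'wR^2$ for an absolute constant $C'$, which proves (a).

**Part (b).** We construct a sample for which the spare components prefer to stay in the center, away from two groups of outliers. For a data distribution $P$, put
$$W_0(z)=1-\int e^{xz-z^2/2}\,dP(x). \tag{6}$$
When $P$ is the empirical distribution, this is $1-D$ at the mixing distribution $\delta_0$.

*Step 1: the sample.* Let $\beta=R/2$, $\varepsilon=4e^{-R^2/2}$ and $Z\sim\mathcal N(0,1)$. Let $P$ give mass $\varepsilon/2$ to each of $\pm R$, and the remaining mass to the law of $Z$ conditioned on $|Z|\le\beta$. Then
$$W_0(z)=1-(1-\varepsilon)\frac{\Pr(|Z+z|\le\beta)}{\Pr(|Z|\le\beta)}-\varepsilon e^{-z^2/2}\cosh Rz.$$
For $0\le z\le\beta$, differentiation gives
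$$W_0'(z)\ge2e^{-z^2/2}\sinh(\beta z)\Big[\frac{1-\varepsilon}{\sqrt{2\pi}}e^{-R^2/8}-\varepsilon R\cosh\beta z\Big].$$
The bracket is positive for large $R$, since its second term is at most $4Re^{-R^2/4}$.

Also $W_0(R)\le-1$, and $W_0(\beta)\to1/2$ as $R\to\infty$. On $I=[R/8,R/4]$,
$$W_0\le\varepsilon+\Pr(|Z|>R/4)\le\varepsilon+e^{-R^2/32}.$$
For large $R$ we therefore have
$$W_0''(0)>0,\qquad W_0>0\text{ on }(0,\beta],\qquad W_0(R)<0,\qquad W_0(\beta)>e^{R^2/64}\max_IW_0. \tag{7}$$

Approximate $P$ weakly by symmetric empirical distributions on $[-R,R]$. The corresponding functions (6) are even, vanish at zero, and converge in $C^2[-R,R]$. Hence (7) holds for some symmetric finite sample, which we now fix.

By (1), $\delta_0$ is the unique maximizer of $\ell_n$ among measures on $[-\beta,\beta]$. Its gap on $[-R,R]$ is positive, because $W_0(R)<0$.

*Step 2: a constrained maximizer.* Let $\theta_\lambda$ maximize $\mathcal J_n$ subject to $\max_k|\eta_k|\le\beta$. It exists because the barriers diverge at collisions and at zero weights. We have $\mathcal R_T\ge0$, and admissible parameters approximate $\delta_0$. It follows that $\theta_\lambda\to\delta_0$ weakly as $\lambda\to0$, and so $W\to W_0$ uniformly on $\Theta$.

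It remains to show that the constraint is inactive for small $\lambda$. Suppose that $|\eta_k|=\beta$ along a sequence $\lambda\to0$. The weight equation gives
$$\pi_k=(1+o(1))\,\lambda w/W_0(\beta).$$
Put $g=-\log q\ge0$. Expanding the logarithm gives
$$\int_{\mathbb R}g=\sqrt{8\pi}\,h\sum_{m\ge1}m^{-3/2}\le14h. \tag{8}$$
By averaging, some $x\in I$ satisfies $\sum_{j\ne k}g(x-\eta_j)\le112Kh/R$.

Move atom $k$ to $x$, give it weight $\pi_k'=\lambda w/W_0(x)$, and rescale the other weights by a common factor $1+O(\lambda)$. The three terms of $\mathcal J_n$ change as follows.

- The log-likelihood changes by $\pi_kW_0(\beta)-\pi_k'W_0(x)+o(\lambda)=o(\lambda)$.
- The weight term increases by at least $\lambda wR^2/64+o(\lambda)$, by (7).
- The separation term decreases by at most $112\lambda Kh/R$.

If $K\le cwR^3/h$ with $c$ small, the total change is positive, a contradiction. Thus $\theta_\lambda$ is a local maximum of $\mathcal J_n$ for small $\lambda$, and its gap tends to $\operatorname{gap}(\delta_0)>0$. ∎

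### A.4 Proof of Theorem 3

*Step 1: the sample.* The sample has mean $0$ and variance $3/4$. Let $P$ be its empirical distribution, and define $W_0$ by (6).

For $z\le0$, the second derivative of $\log\int e^{zx}dP(x)$ is $(13/4)^2p(1-p)$, where $p\le1/13$ is the tilted mass at $3$. This is at most $3/4$, so
$$W_0(z)\ge1-e^{-z^2/8}\qquad\text{for }z\le0. \tag{9}$$
Comparison with the mixing distribution $G=P$ gives
$$\operatorname{gap}(\delta_0)\ge\tfrac38+\tfrac{12}{13}\log\tfrac{12}{13}+\tfrac1{13}\log\tfrac1{13}>0.103.$$
It suffices to construct local maxima that converge to $\delta_0$.

*Step 2: rescaling.* Let $m=\min\{K,\lceil w\rceil\}$. Then $m<w+1$. Because $w$ is not an integer, we also have $m>w$ whenever $K>m$.

Let $\mathcal U$ be the set of $(p,y,t,x)$ in which $p$ is a positive probability vector of length $m$, $y\in\mathbb R^m$ has distinct entries, $t\in(0,\infty)^{K-m}$, and $x\in[-R,0)^{K-m}$ has distinct entries. Associate with such a point the parameter
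$$\Big(1-\lambda\sum_jt_j\Big)\sum_{k=1}^mp_k\delta_{\sqrt\lambda\,y_k}+\lambda\sum_{j=1}^{K-m}t_j\delta_{x_j}. \tag{10}$$
For small $\lambda$, this map is a homeomorphism from any given relatively compact open subset of $\mathcal U$ onto an open set of parameters.

Write $M_l=\sum_kp_ky_k^l$. Uniformly on compact subsets of $\mathcal U$,
$$\frac{p_\theta(X)}{f(X;0)}=1+\sqrt\lambda\,XM_1+\frac\lambda2(X^2-1)M_2+\lambda\sum_jt_j\big(e^{Xx_j-x_j^2/2}-1\big)+O(\lambda^{3/2}).$$
Take logarithms, average over the sample, and use $q(s)\sim s^2/(8h^2)$ as $s\to0$. For suitable constants $c_\lambda$, we find that $\lambda^{-1}\mathcal J_n-c_\lambda\to\mathcal L_1+\mathcal L_2$ uniformly on compact sets, where
$$\mathcal L_1=-\tfrac18M_2-\tfrac38M_1^2+w\sum_k\log p_k+\sum_{k<l}\log(y_k-y_l)^2,$$
$$\mathcal L_2=\sum_j\big[w\log t_j-t_jW_0(x_j)+m\log q(x_j)\big]+\sum_{i<j}\log q(x_i-x_j).$$

*Step 3: compact superlevel sets.* With $\alpha_k=p_k(1+y_k^2)$,
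$$\mathcal L_1\le\frac18+\sum_k\Big(w\log\alpha_k-\frac{\alpha_k}8\Big)+\sum_{k<l}\log\frac{(y_k-y_l)^2}{(1+y_k^2)(1+y_l^2)}-(w+1-m)\sum_k\log(1+y_k^2).$$
Every term is bounded above, and $w+1-m>0$. On a superlevel set, the $y_k$ are therefore bounded and separated, and the $p_k$ are bounded away from zero.

With $s_j=t_jW_0(x_j)$,
$$\mathcal L_2=\sum_j(w\log s_j-s_j)+\sum_j\big[m\log q(x_j)-w\log W_0(x_j)\big]+\sum_{i<j}\log q(x_i-x_j).$$
By (9), each bracket is at most a constant plus $(m-w)\log x_j^2$. These sums are nonempty only when $m>w$, so again every term is bounded above. On a superlevel set, the $x_j$ stay away from zero and from each other. The $s_j$, and hence the $t_j$, stay in a compact subset of $(0,\infty)$.

*Step 4: the local maximum.* It follows that $\mathcal L=\mathcal L_1+\mathcal L_2$ attains a maximum $\mathcal L^*$, and that $\{\mathcal L\ge\mathcal L^*-1\}$ is compact. Maximize $\mathcal J_n$ over this set. By uniform convergence, the maximizer lies in the open set $\{\mathcal L>\mathcal L^*-1\}$ for small $\lambda$. It is therefore a local maximum of $\mathcal J_n$. By (10), it converges to $\delta_0$. ∎

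### A.5 Proof of Theorem 4

*Step 1: the gain controls the responsibilities.* Let
$$\mathcal M(\theta')=\frac1n\sum_{i,k}r_{ik}\log\big(\pi_k'f(X_i;\eta_k')\big)-\lambda\mathcal R_T(\theta'),$$
where the $r_{ik}$ are computed at $\theta$. The update $\theta^+$ maximizes $\mathcal M$ over ordered parameters. Mark quantities evaluated at $\theta^+$ by a superscript $+$. Then
$$\mathcal J_n(\theta^+)=\mathcal M(\theta^+)-\frac1n\sum_{i,k}r_{ik}\log r_{ik}^+, \tag{11}$$
and the same identity holds with $\theta$ in place of $\theta^+$. By Pinsker's and Jensen's inequalities,
$$\mathcal J_n(\theta^+)-\mathcal J_n(\theta)\ge\frac1n\sum_i\mathrm{KL}(r_{i\cdot}\,\|\,r^+_{i\cdot})\ge2\epsilon^2,\qquad\epsilon:=\frac1n\sum_i\max_k|r_{ik}-r_{ik}^+|.$$
In particular, $\mathcal J_n$ never decreases, and (3) implies $\epsilon\le\lambda^2/(24R^2)$.

*Step 2: a small gain implies balance.* The weight update gives $u_k^+=N_k-N_k^+$, so $|u_k^+|\le\epsilon$. Under (3) it follows that
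$$\pi_k^+W^+(\eta_k^+)=\lambda w+u_k^+\ge\lambda/2.$$
Optimality of the component update gives, for all $x\in\Theta$,
$$\Big[\frac1n\sum_ir_{ik}(X_i-\eta_k^+)+\lambda F_k^+\Big](x-\eta_k^+)\le0.$$
The residual $v_k^+$ is the same bracket with $r_{ik}^+$ in place of $r_{ik}$. Hence $v_k^+(x-\eta_k^+)\le4R^2\epsilon$. Moreover,
$$|\pi_k^+(W^+)'(\eta_k^+)|=\Big|\frac1n\sum_ir_{ik}^+(X_i-\eta_k^+)\Big|\le2R.$$
Substituting into (4) and using $\lambda\le1$, we obtain
$$e_k^+(x-\eta_k^+)\ge-\frac{4R^2\epsilon}\lambda-\frac{8R^2\epsilon}{\lambda^2}\ge-\frac12.$$
Thus $\theta^+$ is balanced. By the proof of Theorem 2(a), it is certified.

*Step 3: counting steps.* Let $\bar\theta$ have equal weights, with atoms at the midpoints of $K$ equal subintervals of $\Theta$. Since $g$ decreases on $(0,\infty)$, (8) gives
$$\mathcal R_T(\bar\theta)\le wK\log K+K\sum_{m\ge1}g(2Rm/K)\le wK\log K+4K^2.$$
By (11), the first iterate from any initialization satisfies
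$$\mathcal J_n(\theta^{(1)})\ge\mathcal M(\theta^{(1)})\ge\mathcal M(\bar\theta)\ge\log f(0;0)-2R^2-\log K-\lambda\mathcal R_T(\bar\theta).$$
Since $\lambda wK\le1$ and $K\ge R^2$, the right side is at least $\log f(0;0)-7K$. On the other hand, $\mathcal J_n\le\log f(0;0)$ everywhere. After the first step, at most $2016\,KR^4\lambda^{-4}$ steps can therefore violate (3). ∎
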